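# Regret Minimization for Reserve Prices with Non-Identical and Changing Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract**—A seller sets reserve prices in $T$ second-price auctions and observes only her revenue. Regret $\tilde O(\sqrt T)$ is known to be attainable when the bidders are identically distributed and their number, or its law, is known. We show that the bid distributions need only be *smoothly related*. Let $F$ be a fixed, unknown and arbitrary distribution on $[0,1]$. In each round, without seeing the current reserve, an adaptive adversary secretly chooses two or more independent bidders, each bidding according to its own smooth distortion of $F$. We assume that no bidder dominates the auction, that the total strength of the bidders varies within a range polynomial in $T$, and that the smoothness and competition parameters are known. For analytic distortions, a polynomial-time algorithm has regret $\tilde O(\sqrt{T\ln N})$ against any $N$ experts. For distortions with $s\ge2$ bounded derivatives, the minimax regret against the best fixed reserve is $\tilde\Theta(T^{(s+1)/(2s+1)})$. The exponent is thus set by the smoothness of the relation between bidders, however irregular their distributions are.

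**Index Terms**—Online learning, second-price auctions, partial feedback, asymmetric bidders, nonparametric bandits.

## I. INTRODUCTION

A publisher who sells impressions through an ad exchange faces different buyers from one auction to the next. Some are small advertisers, while others are intermediaries that forward the best of many bids. Their number changes with the hour, and all of them bid more for a desirable impression. The publisher may see none of this. She posts a reserve price and is told what she earned. How quickly can she learn to set it?

Without assumptions on the bids, the minimax regret is $\tilde\Theta(T^{2/3})$, as for posted prices [13]. Cesa-Bianchi, Gentile and Mansour [8] showed that $\tilde O(\sqrt T)$ is possible when all bids are drawn independently from one arbitrary distribution and the number of bidders, or its law, is known. In their model the distribution of the second bid determines that of the highest bid through a known formula. The formula is lost once the bidders differ, are correlated, or arrive in unknown numbers. This paper asks how much of the symmetry is really needed.

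### A. Our Results

We keep one object fixed, an unknown and arbitrary distribution function $F$. The distribution function of each bidder is a distortion of $F$ with $s$ bounded derivatives, where $s=\infty$ stands for analytic distortions. An adaptive adversary chooses the number of bidders and their distortions in every round. Two further conditions apply. No bidder holds more than a fraction $1-1/\kappa$ of the total strength, and the total strength lies in $[1/n,n]$. The seller knows $s$ and $\kappa$, but not $n$. Section II-A gives the exact definitions.

Our main result (Theorem 1) is an algorithm whose realized regret against any $N$ experts is, with high probability,
$$\tilde O\big(\sqrt{T\ln N}\big)\quad (s=\infty),\qquad \tilde O\big(T^{\frac{s+1}{2s+1}}(\ln N)^{\frac{s}{2s+1}}\big)\quad(2\le s<\infty).$$
The hidden factor is polynomial in $\kappa$ and in the logarithms of $T$, $n$ and the inverse failure probability. The exponent of $T$ is optimal for every $s$, already for two stationary bidders (Theorems 2 and 3). In particular, no finite order of smoothness suffices for $\sqrt T$ regret. A polynomial dependence on $\kappa$ is also unavoidable (Theorem 3).

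The analytic case includes identical bidders whose number is chosen adversarially. This answers two questions raised in [8]: the seller need not know the number of bidders, and the regret need not grow as the optimal revenue shrinks. It also includes bidders of unequal strength, bidding rings, and bids correlated through a hidden common factor (Section III).

The idea is as follows. Most of the revenue at reserve $p$ can be observed from any lower reserve. The exception is the probability $J_t$ that exactly one bid exceeds $p$. This probability may be very irregular in $p$, but it is a smooth function of the unknown quantile $F(p)$. We never estimate $F$. Instead, we use past sale prices as a *ruler*, and locate $p$ by counting the sale prices just below it. Those prices were generated by unknown bidders, so the ruler is distorted in an unknown way. Locally, however, the distortion is smooth, and a polynomial in the count absorbs it. Estimating $J_t$ then becomes a linear regression of small dimension.

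Two difficulties remain. The ruler is reliable only on short ranges of quantiles, which the seller has to find. Moreover, the adversary can keep drawing the seller to lower prices, where she has no data. We handle the first with a sequential test and the second with a potential argument.

### B. Related Work

The closest work is [8]. Cesa-Bianchi, Gaillard, Gentile and Gerchinovitz [7] obtain $\tilde O(\sqrt T)$ regret for arbitrary bid sequences, provided the seller also sees the highest bid. Learning reserves from recorded bids is studied in [12], [18]. We know of no earlier bound below $T^{2/3}$ under revenue feedback for non-identical or adversarially changing bidders with irregular distributions.

Identification from transaction prices is a classical topic in econometrics [2]. Results for an unknown number of bidders use further data, such as two order statistics [11]. Estimators for asymmetric bidders use the identity of the winner [6], [9]. The model of [6], in which bid distributions are powers of a parent distribution, is our main example. Recent work considers robust design given the law of one order statistic [19] and offline learning from censored bids [16]. Neither concerns online regret.

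The exponent $(s+1)/(2s+1)$ is familiar from stochastic bandits and pricing with smooth reward functions, where it is attained by local polynomial regression [15], [20]. Our reward functions change adversarially and may be discontinuous.

We borrow several tools. These are exponential weights with a variance bonus [3], [5], least-squares estimates for adversarial linear bandits [4], importance weighting under one-sided feedback [1], [7], and the outlier removal of Dunagan and Vempala [10]. The adaptive refinement of the price range is in the spirit of [14]. The lower bounds hide a bump in a flat revenue curve, as in [13].

## II. SMOOTHLY RELATED BIDDERS

### A. Preliminaries

Fix a distribution function $F$ on $[0,1]$, and let
$$u(p)=-\ln(-\ln F(p))\in[-\infty,\infty]$$
be the *position* of price $p$. A bidder with increasing *distortion* $\psi:\mathbb R\to\mathbb R$ has bid distribution function $\exp(-e^{-\psi(u(p))})$. Thus $\psi$ is the graph of the bidder's distribution function against $F$, drawn in log-log coordinates. The choice $\psi(z)=z-\ln\alpha$ gives $F^\alpha$.

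Equivalently, the bidder draws a *score* $S$ with distribution function $\exp(-e^{-\psi(z)})$ and bids $\Phi(S)$, where $\Phi(z)=\min\{p:u(p)\ge z\}$. The bid exceeds $p$ exactly when $S>u(p)$.

A *lineup* is a tuple $(\psi_1,\dots,\psi_m)$ with $m\ge2$. We call $y_i=e^{-\psi_i}$ the strength of bidder $i$, and put $y=\sum_iy_i$. Given $s\in\{2,3,\dots,\infty\}$, $\kappa\ge2$ and $n\ge1$, a lineup is *admissible* if the following hold for every $i$, on all of $\mathbb R$.

- **(A1) Smoothness.** $\psi_i'\ge1/\kappa$, and $|\psi_i^{(j)}|\le\kappa^j(j-1)!$ for all integers $1\le j\le s$.
- **(A2) Competition.** $y_i\le(1-1/\kappa)\,y$.
- **(A3) Range.** $1/n\le y(0)\le n$.

For $s=\infty$, condition (A1) makes $\psi_i$ analytic. Nothing is assumed about $F$.

In round $t$ the adversary, knowing $F$ and the whole past, chooses an admissible lineup and the advice $\xi_{t,1},\dots,\xi_{t,N}\in[0,1]$ of $N\ge2$ experts. The seller sees only the advice and draws a reserve $r_t$. The bids are then drawn independently. With $B^{(1)}_t\ge B^{(2)}_t$ the two highest, the revenue at reserve $p$ is
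$$R_t(p)=\max\{p,B^{(2)}_t\}\,\mathbb 1\{B^{(1)}_t\ge p\}.$$
The seller observes only $R_t=R_t(r_t)$. Her regret is
$$\mathrm{Reg}_T=\max_{i\le N}\sum_{t=1}^T\big(R_t(\xi_{t,i})-R_t\big).$$
The $T+1$ constant experts $j/T$ capture the best fixed reserve in hindsight up to an additive $1$.

The seller uses an evenly spaced grid of $2^{\lceil\log_2T\rceil}$ prices in $(0,1)$, shifted by a uniformly random offset. Almost surely no grid price is an atom of $F$, and hence of any bid. Advice is rounded down to the grid, or up if it lies below the grid. This costs each expert at most $1$ in total, so we assume that all advice is on the grid.

Let $G_t$ and $H_t$ be the distribution functions of the highest and second-highest score, and let $f_t$ and $h_t$ be their densities. Put $J_t=H_t-G_t$. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the past and on the adversary's choices in round $t$. For a grid price $p$, the event $R_t(p)=p$ has probability $J_t(u(p))$, and
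$$\mu_t(p):=\mathbb E_tR_t(p)=p\,J_t(u(p))+\mathbb E_t\big[B^{(2)}_t\mathbb 1\{B^{(2)}_t>p\}\big].\tag{1}$$

For a confidence level $\delta\in(0,1)$, define
$$L=\lceil C_0\ln(\kappa T/\delta)\rceil,\quad \varepsilon=e^{-L/4},\quad\rho=\frac{c_0}{\kappa^4L},\quad\omega=c_1\rho,\quad\gamma=\frac{\omega}{12\kappa^2}.$$
Here $c_0,c_1$ are sufficiently small absolute constants and $C_0$ is a sufficiently large one. The letter $C$ denotes absolute constants. The symbol $\lesssim$ hides an absolute constant times a fixed power of $\kappa$. For the analysis only, let $W=1+\kappa(L+\ln n)$.

The following lemma is all that the upper bound uses about the lineups. Proofs are in the appendix.

**Lemma 1.** *Every admissible lineup has the following properties.*

*(a) $f\le\kappa$, $\;h\le\kappa^3$, $\;f^2\le\kappa^4h$, $\;J\le2\kappa^2(f+h)$, and $f+h\le2\kappa^2LJ+\varepsilon$.*

*(b) $\int_{|z|>W-1}(f+h)\,dz\le\varepsilon$.*

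*(c) For every real $u_0$ there are functions $\tilde f,\tilde h,\tilde J$, holomorphic on the disc $|z-u_0|\le\rho$ and real on its real diameter, with $\tilde J'=\tilde h-\tilde f$ and $\tilde J(u_0)=J(u_0)$. On the disc,*
$$|\tilde h(z)-h(u_0)|\le h(u_0)/10+\varepsilon,\qquad|\tilde f(z)-f(u_0)|\le f(u_0)/10+\varepsilon.$$
*The same two bounds hold for $h$ and $f$ on the real diameter. For real $z$ with $|z-u_0|\le\ell\le\rho$,*
$$|J(z)-\tilde J(z)|\lesssim L(\kappa\ell)^s,\qquad|h(z)-\tilde h(z)|\lesssim L(\kappa\ell)^{s-1}\big(h(u_0)+\varepsilon\big),$$
*where both right-hand sides are zero if $s=\infty$.*

### B. The Algorithm

We assume $\ln N\le T/16$, since otherwise our bound is trivial. Set
$$k=\begin{cases}(T/\ln N)^{1/(2s+1)}&s<\infty\\1&s=\infty\end{cases}\qquad\text{and}\qquad\eta=\sqrt{\frac{\ln N}{kT}}.$$
Then $k\ge1$ and $1/(2T)\le\eta\le1/4$. For finite $s$ we have $k^{-s}=k\eta$.

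The algorithm maintains a partition of the grid into dyadic intervals, called *cells*. In round $t$ it draws $r_t$ from a distribution $\pi_t$, and we write $\Pi_t(p)=\mathbb P_t(r_t\le p)$. To build its estimates, it subdivides the cells three times.

*Pieces and blocks.* For grid prices $a\le p$, define
$$Y_t(a,p)=|\{\tau<t:\ r_\tau<R_\tau,\ a<R_\tau\le p\}|,\qquad X_t(a,p)=|\{\tau<t:\ r_\tau\le a<R_\tau\le p\}|.$$
Both count observed second bids in $(a,p]$. The count $X_t$ is the ruler. It uses only rounds in which the whole interval was visible.

Cut each cell into *pieces*, the maximal intervals on which $\lfloor\log_2\Pi_t(p)\rfloor$ is constant. Cut each piece, with lowest price $a$, into *blocks*, the maximal intervals on which $\lfloor k\ln(1+Y_t(a,p))\rfloor$ is constant. For $p$ in a block $[a_0,a_1]$, define
$$x(p)=\frac{X_t(a_0,p)}{\max\{1,X_t(a_0,a_1)\}},\qquad\phi(p)=\big(1,x(p),\dots,x(p)^{L-1}\big)^{\!\top}.$$

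*Groups.* For a subset $\Gamma$ of a block, let $A_\Gamma=\varepsilon\,\mathrm{Id}+\sum_{p\in\Gamma}\pi_t(p)\phi(p)\phi(p)^\top$. Start with $E$ equal to the block, and repeat the following while $\pi_t(E)>L^2\eta$:

1. Set $\Gamma=E$.
2. As long as some $p\in\Gamma$ has $\phi(p)^\top A_\Gamma^{-1}\phi(p)>L^2/\pi_t(E)$, delete one such $p$ from $\Gamma$.
3. Declare $\Gamma$ a *group* and replace $E$ by $E\setminus\Gamma$.

For $p$ in a group $\Gamma$, put
$$q_t(p)=\phi(p)^\top A_\Gamma^{-1}\phi(p),\qquad\hat J_t(p)=\phi(p)^\top A_\Gamma^{-1}\phi(r_t)\,\mathbb 1\{r_t\in\Gamma,\ R_t=r_t\}.$$
For $p$ in no group, put $q_t(p)=1/\eta$ and $\hat J_t(p)=0$. Following (1), the revenue estimate and its variance bound are
$$g_t(p)=p\,\hat J_t(p)+\frac{R_t\,\mathbb 1\{r_t\le p<R_t\}}{\Pi_t(p)},\qquad v_t(p)=q_t(p)+\frac1{\Pi_t(p)}.\tag{2}$$

---

**Algorithm 1**

**Input:** $T,N,\delta,s,\kappa$. Initially the grid is a single cell with counter $0$, and every expert has weight $1$.

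**For** $t=1,\dots,T$:

1. If there are more than $1/(4\eta)$ cells, *stop* and post arbitrary prices from now on.
2. Let $w_t$ be the distribution of the advice under the normalized weights. Each cell $[a,b]$ has a *left probe*, which posts $a$, and a *right probe*, which posts $b$. Perform each probe with probability $\eta$. With the remaining probability, draw $r_t$ from $w_t$.
3. Observe $R_t$ and compute (2). Multiply the weight of each expert $i$ by $\exp\big(\frac\eta2\big[g_t(\xi_{t,i})+2\eta v_t(\xi_{t,i})\big]\big)$.
4. If the round was a probe of cell $[a,b]$, update its counter. Add $2-\gamma$ if it was the left probe and $0<R_t\le b$. For either probe, subtract $1$ if $R_t=r_t$. If the counter exceeds $11L/\gamma$ and $a<b$, replace the cell by its two halves, each with counter $0$.

---

Note that $w_t\le2\pi_t$. Also $\Pi_t\ge\eta$, because the lowest grid price is always a probe. Each round takes a number of arithmetic operations polynomial in $T$ and $L$, and linear in $N$.

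### C. Regret Analysis

Call a cell $I=[a,b]$ *good* if $[u(a),u(b)]$ lies in $[-W,W]$ and has length at most $\omega$. Let
$$V_t(I)=\int_{u(a)}^{u(b)}(f_t+h_t)\,dz.$$
Since $J_t'=h_t-f_t$, this bounds the oscillation of $J_t$ over the cell.

Lemmas 2–4 hold simultaneously, on an event of probability at least $1-\delta/2$, for all rounds before the algorithm stops. The first says that there are few cells, and that a cell which is not good is split before it does much harm.

**Lemma 2.** *The number of cells ever created is at most a deterministic $D$ with $L\le D\lesssim WL^3$. Moreover,*
$$\sum_t\ \sum_{\text{current cells }I\text{ that are not good}}V_t(I)\lesssim DL^2/\eta.$$

For a block $\mathcal B$ in round $t$, the approximation error of the ruler is
$$e_t(\mathcal B)=\min_{\|\theta\|_2\le2}\ \max_{p\in\mathcal B}\big|J_t(u(p))-\theta^\top\phi(p)\big|.$$
The next lemma is the core of the analysis. The ruler can be poor at a price from which the seller rarely collects data. But after weighting by the rate $\Pi_t$ of data collection, a single sequence with a small sum controls the squared statistical error at all prices in good cells.

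**Lemma 3.** *There are $\Delta_t\ge0$ with $\sum_t\Delta_t\lesssim WL$ such that, for every round $t$, every block $\mathcal B$ in a good cell and every $p\in\mathcal B$,*
$$e_t(\mathcal B)\lesssim\sqrt{L\Delta_t/\Pi_t(p)}+Lk\eta.$$

The grouping step ensures that least squares amplifies this error by a factor of at most $2L$. The resulting bias is covered by the bonus in Step 3.

**Lemma 4.** *For all $t$ and $p$, we have $|g_t(p)|\le1/\eta$ and $\mathbb E_tg_t(p)^2\le v_t(p)\le2/\eta$. Also $\sum_p\pi_t(p)v_t(p)\lesssim kDL^3$. Finally,*
$$|\mathbb E_tg_t(p)-\mu_t(p)|\le\eta v_t(p)+\beta_t,\qquad\text{where}\quad\sum_t\beta_t\lesssim DL^3/\eta+L^2k\eta T.$$

**Theorem 1.** *There are absolute constants $C$ and $c$ with the following property. For every $F$ and every adaptive adversary whose lineups satisfy (A1)–(A3), Algorithm 1 has, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le C\kappa^cL^6(L+\ln n)\times\begin{cases}\sqrt{T\ln N}&s=\infty,\\[2pt]T^{\frac{s+1}{2s+1}}(\ln N)^{\frac s{2s+1}}&2\le s<\infty.\end{cases}$$

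### D. Lower Bounds

Both lower bounds use the same two bidders in every round. They apply to randomized algorithms and to the expected regret against the best fixed reserve.

**Theorem 2.** *For each finite $s\ge2$ there are $c_s>0$ and a distribution $F$ with the following property. For every $T$ and every algorithm, even one that knows $F$, some lineup admissible for $(s,\kappa,n)=(s,4,1)$ forces expected regret at least $c_sT^{(s+1)/(2s+1)}$.*

**Theorem 3.** *Let $\kappa\ge2$, and let the two bidders have distribution functions $F^{1-1/\kappa}$ and $F^{1/\kappa}$. For every $T$ and every algorithm, even one that knows the two exponents, some $F$ forces expected regret $\Omega(\min\{\kappa^{1/4}\sqrt T,\ T^{2/3}\})$.*

The lineup in Theorem 3 is admissible for $(s,\kappa,n)=(\infty,\kappa,1)$. Taking $\kappa=2$ recovers the $\sqrt T$ lower bound of [8]. Taking $\kappa$ large shows that (A2) cannot be dropped.

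## III. SPECIAL CASES

Each case below has $s=\infty$, so the regret against the best fixed reserve is $\tilde O(\sqrt T)$.

### A. An Unknown Number of Identical Bidders

Let round $t$ have $m_t$ bidders with distribution $F$, where $2\le m_t\le n$ is hidden and chosen adversarially. The lineups are admissible with $\kappa=2$. If the number of bidders is a fixed unknown $m$, we may take $F^m$ as the parent distribution and $n=1$. The bound then depends on neither $m$ nor the optimal revenue.

### B. Unequal and Correlated Bidders

Let the bidders in round $t$ have distribution functions $F^{\alpha_{t,i}}$. The lineup is admissible if $\sum_i\alpha_{t,i}\in[1/n,n]$ and no exponent exceeds a fraction $1-1/\kappa$ of this sum. An integer exponent describes a ring or an intermediary that submits the best bid of its members.

The adversary may also multiply all exponents by a random factor $Q_t$. For $m$ symmetric bidders, the joint distribution function becomes $\mathbb E\prod_iF(b_i)^{Q_t}$. This yields any Archimedean copula generated by a Laplace transform [17], and the seller need not know which one. The failure probability in Theorem 1 increases by the probability that some $mQ_t$ falls outside $[1/n,n]$.

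### C. Stronger Benchmarks

The best reserve may change with the lineup, so a fixed reserve can be a weak benchmark. Taking as experts all sequences of prices $j/T$ with at most $K$ changes gives regret $\tilde O(\sqrt{(K+1)T})$ against the best sequence with $K$ changes. If the seller sees a context that is informative about participation, the experts can be any finite class of policies on contexts.

## IV. CONCLUSIONS AND DISCUSSION

Learning a reserve from revenue at rate $\sqrt T$ does not require identical bidders, a stationary market, or knowledge of participation. In a competitive auction it suffices that the bidders share their irregularities, meaning that their distributions are analytic distortions of a common one. With only finitely many derivatives, the rate interpolates between $\sqrt T$ and $T^{2/3}$.

Several questions remain. We have not optimized the logarithmic factors, which are much larger than those in [8]. The correct power of $\kappa$ is unknown, and the algorithm takes $s$ and $\kappa$ as inputs. Finally, our model excludes rounds with a single bidder, as well as participation that reacts to the current reserve.

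## APPENDIX: MAIN PROOFS

**Concentration.** Let $Z_t$ be an adapted sequence with $|Z_t|\le1/\nu$. With probability at least $1-2e^{-x}$, simultaneously for all $t$,
$$\Big|\sum_{\tau\le t}(Z_\tau-\mathbb E_\tau Z_\tau)\Big|\le\nu\sum_{\tau\le t}\mathbb E_\tau Z_\tau^2+\frac x\nu.\tag{3}$$
This follows from $e^z\le1+z+z^2$ for $|z|\le1$ and the maximal inequality for nonnegative supermartingales; compare [5].

Suppose $Z_\tau\in[0,1]$, and let $Z=\sum_{\tau\le t}Z_\tau$ and $\bar Z=\sum_{\tau\le t}\mathbb E_\tau Z_\tau$. A union bound over $\nu=2^{-j}\ge1/T$, with $x=L$, gives
$$|Z-\bar Z|\le C\big(\sqrt{L\bar Z}+L\big),\qquad Z\le2\bar Z+CL,\qquad\bar Z\le2Z+CL.\tag{4}$$

Lemmas 2 and 3 apply these bounds with $x=L$ to $O(T^2)$ sequences, each frozen if the algorithm stops. For large $C_0$, the total failure probability is at most $\delta/2$. A large $C_0$ also makes $\varepsilon$ smaller than any fixed negative power of $\kappa TL$ that we need. In particular, $T\varepsilon\le1/10$.

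**Proof of Lemma 1.** Put $d_i=\psi_i'y_i=-y_i'$, $\ \bar y_i=\sum_{j\ne i}y_j$ and $\bar d_i=\sum_{j\neq i}d_j$. Independence gives $G=e^{-y}$ and
$$f=e^{-y}\sum_id_i,\qquad J=\sum_i(1-e^{-y_i})e^{-\bar y_i},\qquad h=\sum_i\bar d_i(1-e^{-y_i})e^{-\bar y_i}.\tag{5}$$
By (A1) and (A2), $y_i/\kappa\le d_i\le\kappa y_i$ and $y/\kappa\le\bar y_i\le y$. Using $y_ie^{-y_i}\le1-e^{-y_i}\le y_i$, we obtain
$$ye^{-y}\le J\le ye^{-y/\kappa},\qquad ye^{-y}/\kappa\le f\le\kappa ye^{-y},\qquad yJ/\kappa^2\le h\le\kappa yJ.$$

(a) These inequalities give $f\le\kappa$, $h\le\kappa^3$ and $f^2\le\kappa^2yJ\le\kappa^4h$. If $y\ge1$ then $J\le\kappa^2h$, and if $y\le1$ then $J\le y\le e\kappa f$. Hence $J\le2\kappa^2(f+h)$. Finally, $f+h\le\kappa(1+y)J$. This is at most $2\kappa^2LJ$ when $y\le\kappa L$, and at most $\kappa(1+y)ye^{-y/\kappa}\le\varepsilon$ otherwise.

(b) We have $y'\le-y/\kappa$, so (A3) gives $y(W-1)\le e^{-L}$ and $y(1-W)\ge e^L$. The right tail integral is at most $2(1-G(W-1))\le2e^{-L}$. The left tail integral equals $2G+J\le(2+y)e^{-y/\kappa}$, evaluated at $1-W$. Their sum is at most $\varepsilon$.

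(c) Regard (5) as functions of complex inputs
$$y_i=y_i(u_0)(1+\zeta_i),\qquad d_i=d_i(u_0)(1+\zeta_i'),$$
on the polydisc where all $|\zeta_i|,|\zeta_i'|\le\varrho:=1/(4\kappa L)$. For $x\ge0$ and $|\zeta|\le\varrho$,
$$|e^{-x(1+\zeta)}-e^{-x}|\le\varrho xe^{-x/2}\le\varrho(1-e^{-x}).$$
If $y(u_0)\le\kappa L$, the modulus of each term in (5) therefore exceeds its value at $u_0$ by a factor of at most $(1+\varrho)^2e^{1/4}\le2$. If $y(u_0)>\kappa L$, all three functions have modulus at most $4\kappa y(u_0)^2e^{-y(u_0)/(2\kappa)}\le\varepsilon$.

In both cases $|h|\le2h(u_0)+\varepsilon$ on the polydisc. By Cauchy's estimate, $h$ is Lipschitz in the maximum norm on the polydisc of half the radius, with constant $2(2h(u_0)+\varepsilon)/\varrho$. The same holds for $f$ and for $J$, and $J$ depends only on the $\zeta_i$.

Let $\tilde\psi_i$ be the Taylor polynomial of $\psi_i$ at $u_0$ of degree $s-1$. For $s=\infty$ take the Taylor series, which equals $\psi_i$ on the real diameter. Define $\tilde f,\tilde h,\tilde J$ by (5), with $\tilde\psi_i$ in place of $\psi_i$. Differentiation gives $\tilde J'=\tilde h-\tilde f$.

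By (A1), on the disc we have $|\tilde\psi_i(z)-\psi_i(u_0)|\le2\kappa\rho$ and $|\tilde\psi_i'(z)-\psi_i'(u_0)|\le2\kappa^2\rho$. The same bounds hold for $\psi_i$ on the real diameter. The corresponding inputs satisfy $|\zeta_i|,|\zeta_i'|\le C\kappa^3\rho=4Cc_0\varrho$. For small $c_0$, the Lipschitz bound gives the first assertions.

For real $z$ with $|z-u_0|\le\ell$, Taylor's theorem gives $|\psi_i-\tilde\psi_i|\le(\kappa\ell)^s$ and $|\psi_i'-\tilde\psi_i'|\le\kappa(\kappa\ell)^{s-1}$. The two sets of inputs thus differ by $\lesssim(\kappa\ell)^s$ in $\zeta$ and by $\lesssim(\kappa\ell)^{s-1}$ in $\zeta'$. The Lipschitz bound gives the last two assertions. $\square$

**Proof of Lemma 2.** Fix a dyadic interval $I=[a,b]$. Write $V_t=V_t(I)$ and
$$U_t=H_t(u(b))-G_t(u(a))=\mathbb P_t\big(0<R_t(a)\le b\big).$$
Then $V_t=2U_t-J_t(u(a))-J_t(u(b))$. By monotonicity of $G_t$ and $H_t$,
$$U_t-V_t\le J_t(z)\le U_t\qquad\text{for }z\in[u(a),u(b)].\tag{6}$$
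While $I$ is a cell, the increment of its counter has conditional mean $\eta(V_t-\gamma U_t)$ and second moment at most $5\eta U_t$. Apply (3) with $\nu=\gamma/10$. Summing over the rounds in which $I$ has been a cell, its counter $Z$ always satisfies
$$\eta\sum\big(V_t-\tfrac32\gamma U_t\big)-\frac{10L}\gamma\ \le\ Z\ \le\ \eta\sum\big(V_t-\tfrac12\gamma U_t\big)+\frac{10L}\gamma.\tag{7}$$

Suppose $[u(a),u(b)]\cap[-W,W]$ has length at most $\gamma/(4\kappa^2L)$. Lemma 1(a), Lemma 1(b) and (6) give $V_t\le\gamma U_t/2+2\varepsilon$. By (7), $I$ is never split. Dyadic intervals of the same depth occupy position intervals with disjoint interiors. Hence at most $8\kappa^2LW/\gamma$ cells are split at each of at most $L$ depths. This gives $D\lesssim WL^3$.

Suppose instead that $[u(a),u(b)]$ has length greater than $\omega$. Lemma 1(a) and (6) give $V_t\ge\omega(U_t-V_t)/(2\kappa^2)$, so $V_t\ge3\gamma U_t$. The counter never exceeds $11L/\gamma+2$. By (7), over the lifetime of the cell, $\sum V_t\le CL/(\gamma\eta)\lesssim L^2/\eta$.

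Every other cell that is not good either has $u(a)=u(b)$ or lies outside $[1-W,W-1]$. For such a cell $V_t\le\varepsilon$. Summing over the cells completes the proof. $\square$

**Proof of Lemma 3.** Define the intensity of observed second scores,
$$\lambda_t(z)=\sum_{\tau<t}\mathbb 1\{u(r_\tau)<z\}\,h_\tau(z).$$
We apply (4) to the counts $Y_t(a,p)$ and $X_t(a,p)$ for all pairs of grid prices, including $r_\tau$ in the conditioning at step $\tau$. Their sums of conditional means are
$$\bar Y_t(a,p)=\int_{u(a)}^{u(p)}\lambda_t\,dz,\qquad\bar X_t(a,p)=\sum_{\tau<t:\ r_\tau\le a}\int_{u(a)}^{u(p)}h_\tau\,dz.$$

*The potential.* Let
$$\Theta_t=\int_{-W}^W\frac{\lambda_{t+1}-\lambda_t}{1+\lambda_t}\,dz\in[0,1],\qquad\Delta_t=\mathbb E_t\Theta_t=\int_{-W}^W\frac{\mathbb P_t(u(r_t)<z)\,h_t(z)}{1+\lambda_t(z)}\,dz.$$
Since $\lambda_{t+1}-\lambda_t\le\kappa^3$, the integrand of $\Theta_t$ is $\lesssim\ln\frac{1+\lambda_{t+1}}{1+\lambda_t}$. Telescoping gives $\sum_t\Theta_t\lesssim WL$, and (4) gives $\sum_t\Delta_t\lesssim WL$.

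*Reduction.* Fix $t$ and a block $\mathcal B=[a_0,a_1]$ in a good cell. Let $a$ be the lowest price of its piece. Put
$$u_0=u(a_0),\qquad\ell_0=u_0-u(a),\qquad\ell_1=u(a_1)-u_0,$$
so that $\ell_0+\ell_1\le\omega$. We use Lemma 1(c) at $u_0$ for every round up to $t$. Let
$$M=2\big(f_t(u_0)+h_t(u_0)+\varepsilon\big),\qquad\Omega=\int_{u(a)}^{u(a_1)}\frac{dz}{1+\lambda_t(z)}.$$
Then $M$ bounds $|\tilde J_t'|$ on the disc and $|J_t'|$ on its real diameter. By Lemma 1(a), $M\rho\le1$ and $M^2\lesssim h_t(u_0)+\varepsilon$.

For $z\in(u(a),u(a_1)]$ we have $h_t(u_0)\le2(h_t(z)+\varepsilon)$. For such $z$ and every $p\in\mathcal B$, the definition of pieces gives $\mathbb P_t(u(r_t)<z)\ge\Pi_t(a)\ge\Pi_t(p)/2$. Consequently $\Pi_t(p)M^2\Omega\lesssim\Delta_t+\varepsilon$. As $\Pi_t\ge\eta$ and $\sqrt{L\varepsilon/\eta}\le k\eta$, it suffices to prove
$$e_t(\mathcal B)\lesssim M\sqrt{L\Omega}+Lk\eta.\tag{8}$$

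Let $\sigma=\sum_{\tau<t:\ r_\tau\le a_0}h_\tau(u_0)$. If $u(r_\tau)<u_0$ then $r_\tau\le a_0$, and if $r_\tau\le a_0$ then $u(r_\tau)\le u_0$. Lemma 1(c) therefore gives
$$\lambda_t\le2\sigma+1\ \text{ on }[u(a),u_0],\qquad\lambda_t\ge0.9\sigma-0.1\ \text{ on }(u_0,u(a_1)].\tag{9}$$
The definition of blocks implies $Y_t(a_0,a_1)\le(2/k)(1+Y_t(a,a_0))$. Applying (4) to both counts, and then (9), yields
$$\int_{u_0}^{u(a_1)}\lambda_t\,dz\le C\big(\sigma\ell_0/k+L\big).\tag{10}$$

*Case 1: $\sigma\ell_0\le kL$.* By the Cauchy–Schwarz inequality and (10),
$$\ell_1^2\le\Omega\int_{u_0}^{u(a_1)}(1+\lambda_t)\,dz\le CL\Omega.$$
The constant approximation $J_t(u_0)$ has error at most $M\ell_1$. This proves (8).

*Case 2: $\sigma\ell_0>kL$.* Now $\sigma\ge L/\omega\ge1$. From (9) and (10),
$$\ell_1\le C\ell_0/k,\qquad\Omega\ge\ell_0/(4\sigma).\tag{11}$$
For small $c_1$ this gives $\kappa\ell_1\le1/k$. Hence $(\kappa\ell_1)^s\le k\eta$, where the left side is zero if $s=\infty$.

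On the disc $|z-u_0|\le\rho$, define the idealized ruler
$$\Lambda(z)=\sum_{\tau<t:\ r_\tau\le a_0}\int_{u_0}^z\tilde h_\tau.$$
By Lemma 1(c), $|\Lambda'-\sigma|\le\sigma/2$. Comparing $\Lambda(z)$ with $\sigma(z-u_0)$, Rouché's theorem shows that every $x$ with $|x|<\sigma\rho/2$ has exactly one preimage in the disc.

Thus $P=\tilde J_t\circ\Lambda^{-1}$ is holomorphic for $|x|<\sigma\rho/2$, is real for real $x$, and satisfies $|P'|\le2M/\sigma$. Its Taylor coefficients satisfy $P_0=J_t(u_0)\in[0,1]$ and, by Cauchy's estimate,
$$|P_j|\le M\rho\,(\sigma\rho/2)^{-j}\le(\sigma\rho/2)^{-j}\qquad(j\ge1).$$

Fix $p\in\mathcal B$, and write $X=X_t(a_0,p)$ and $\bar X=\bar X_t(a_0,p)$. Both $\bar X$ and $\Lambda(u(p))$ lie in $[0,2\sigma\ell_1]$. By (4), (11) and $L\le\sigma\ell_0$,
$$|X-\bar X|\le C\sqrt{L\sigma\ell_0}.$$
By the last bound in Lemma 1(c),
$$|\bar X-\Lambda(u(p))|\lesssim L\sigma(\kappa\ell_1)^s\le L\sigma k\eta.$$
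The numbers $1$, $X$ and $\Lambda(u(p))$ are all at most $C\sigma\ell_0\le Cc_1\sigma\rho$. For small $c_1$, they are at most $\sigma\rho/4$.

Set $\theta_j=P_j\max\{1,X_t(a_0,a_1)\}^j$ for $0\le j<L$. Then $|\theta_j|\le2^{-j}$, so $\|\theta\|_2\le2$. Also $|\theta^\top\phi(p)-P(X)|\le2^{1-L}$. Since $\tilde J_t(u(p))=P(\Lambda(u(p)))$,
$$\begin{aligned}|J_t(u(p))-\theta^\top\phi(p)|&\le|J_t(u(p))-\tilde J_t(u(p))|+\frac{2M}\sigma\,|\Lambda(u(p))-X|+2^{1-L}\\&\lesssim Lk\eta+M\sqrt{L\ell_0/\sigma}.\end{aligned}$$
Together with (11), this proves (8). $\square$

**Proof of Lemma 4.** *Groups.* Consider one pass of the grouping procedure. Deleting $p$ multiplies $\det A_\Gamma$ by
$$1-\pi_t(p)\,\phi(p)^\top A_\Gamma^{-1}\phi(p)\le\exp\big(-\pi_t(p)L^2/\pi_t(E)\big).$$
The determinant stays between $\varepsilon^L$ and $(1+\varepsilon)^L$, whose ratio is at most $e^{L^2/2}$. So the deleted mass is at most $\pi_t(E)/2$, and each block has at most $L$ groups. For $p$ in a group $\Gamma$,
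$$q_t(p)\le1/\eta,\qquad q_t(p)\,\pi_t(\Gamma)\le L^2.\tag{12}$$

*Variance.* By (12) and the Cauchy–Schwarz inequality, $|\hat J_t(p)|\le1/\eta$. Since $\sum_{r\in\Gamma}\pi_t(r)\phi(r)\phi(r)^\top\preceq A_\Gamma$,
$$\mathbb E_t\hat J_t(p)^2\le\sum_{r\in\Gamma}\pi_t(r)\big(\phi(p)^\top A_\Gamma^{-1}\phi(r)\big)^2\le q_t(p).\tag{13}$$
The two terms of $g_t(p)$ are never both nonzero. The second is at most $1/\eta$ and has second moment at most $1/\Pi_t(p)$. This proves the first assertions.

The sum $\sum_p\pi_t(p)q_t(p)$ receives at most $L$ from each group, by taking a trace. It receives at most $L^2$ from the ungrouped prices of each block. There are at most $D+L$ pieces, each with $\lesssim kL$ blocks. Moreover, $\sum_p\pi_t(p)/\Pi_t(p)\le1+\ln(1/\eta)\le L$. Hence $\sum_p\pi_t(p)v_t(p)\lesssim kDL^3$.

*Bias.* The second term of $g_t(p)$ is unbiased for the second term of (1). If $p$ is in no group, the bias is therefore at most $1=\eta q_t(p)$.

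Let $p$ be in a group $\Gamma\subseteq\mathcal B$. Take $\theta$ attaining $e_t(\mathcal B)$, and put $\mathrm{res}(r)=J_t(u(r))-\theta^\top\phi(r)$. Then
$$\mathbb E_t\hat J_t(p)-J_t(u(p))=-\varepsilon\,\phi(p)^\top A_\Gamma^{-1}\theta+\sum_{r\in\Gamma}\pi_t(r)\,\phi(p)^\top A_\Gamma^{-1}\phi(r)\,\mathrm{res}(r)-\mathrm{res}(p).$$
The first term has modulus at most $2\sqrt{\varepsilon/\eta}\le k\eta$. By (12) and (13), the second has modulus at most $Le_t(\mathcal B)$. The bias is thus at most $2Le_t(\mathcal B)+k\eta$.

If $\mathcal B$ lies in a cell $I$ that is not good, a constant approximation gives $e_t(\mathcal B)\le V_t(I)$. If the cell is good, we use Lemma 3 and the inequality $2\sqrt{x/\Pi_t(p)}\le\eta/\Pi_t(p)+x/\eta$. In all cases the bias is at most $\eta v_t(p)+\beta_t$, with
$$\beta_t\lesssim\frac{L^3\Delta_t}\eta+L^2k\eta+L\sum_{I\text{ not good}}V_t(I).$$
Summing with Lemmas 2 and 3, and taking $D$ of order $WL^3$, completes the proof. $\square$

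**Proof of Theorem 1.** Let $\mathcal R=k\eta T=\sqrt{kT\ln N}$, which is the rate in the statement. Since $W\lesssim L+\ln n$, it suffices to show $\mathrm{Reg}_T\lesssim DL^3\mathcal R$. This is trivial if $4\eta D>1$. Otherwise, by Lemma 2, the algorithm never stops.

Write $\langle w,g\rangle=\sum_pw(p)g(p)$ and $g_t^+=g_t+2\eta v_t$. Lemma 4 gives $|\eta g_t^+/2|\le1$ and $(g_t^+)^2\le2g_t^2+4v_t$. The usual bound on the logarithm of the total weight gives, for every expert $i$,
$$\sum_tg_t^+(\xi_{t,i})\le\sum_t\langle w_t,g_t^+\rangle+\frac{2\ln N}\eta+\eta\sum_t\langle w_t,g_t^2+2v_t\rangle.\tag{14}$$

Apply (3) with $\nu=\eta$ and $x=L+\ln N$ to each sequence $g_t(\xi_{t,i})$. The bonus $2\eta v_t$ covers both the variance term in (3) and the term $\eta v_t$ of the bias. Therefore
$$\sum_tg_t^+(\xi_{t,i})\ge\sum_t\mu_t(\xi_{t,i})-\sum_t\beta_t-\frac{L+\ln N}\eta.$$
Next apply (3) to $\langle w_t,g_t\rangle$, whose second moment is at most $\langle w_t,v_t\rangle$, and apply (4) to $\eta^2\langle w_t,g_t^2\rangle\in[0,1]$. We obtain
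$$\sum_t\langle w_t,g_t^+\rangle\le\sum_t\big(\langle w_t,\mu_t\rangle+4\eta\langle w_t,v_t\rangle+\beta_t\big)+\frac L\eta,$$
$$\sum_t\langle w_t,g_t^2\rangle\le2\sum_t\langle w_t,v_t\rangle+\frac{CL}{\eta^2}.$$

Since $w_t\le2\pi_t$, we have $\langle w_t,v_t\rangle\lesssim kDL^3$. Substituting into (14), and using $1/\eta\le2\mathcal R$ and $(\ln N)/\eta=\mathcal R$,
$$\sum_t\big(\mu_t(\xi_{t,i})-\langle w_t,\mu_t\rangle\big)\lesssim DL^3k\eta T+\frac{DL^3+\ln N}\eta\lesssim DL^3\mathcal R.$$

The probes cost at most $2\eta D$ per round in expectation. By the Hoeffding–Azuma inequality, passing from expected to realized revenues, for the seller and for all experts, costs at most $C\sqrt{T(L+\ln N)}$. Both costs are within the bound. The additional failure probability incurred in this proof is at most $\delta/2$. $\square$

**Proofs of Theorems 2 and 3.** The two proofs share a construction and a testing argument.

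*A flat instance.* Fix two bidders with distortions $z-\ln\alpha_i$, where $\alpha_1+\alpha_2=1$. Let $\Phi(z)=0$ for $z\le0$, let $\Phi(z)=1$ for $z\ge1$, and let
$$\Phi(z)=\exp\Big(-\int_z^1 f/J\Big)\qquad(0<z\le1).$$
This is the score-to-bid map of the distribution $F$ of $\Phi(S)$, where $S$ has distribution function $\exp(-e^{-z})$.

For $0<z\le1$, the expected revenue at reserve $\Phi(z)$ is $\Phi(z)J(z)+\int_z^\infty\Phi h$. Its derivative is $\Phi'J-\Phi f=0$. Reserves below $\Phi(0+)$ are dominated by $\Phi(0+)$, because no positive bid is smaller.

At any reserve, the feedback is a function of the following observation, for some $z\in[0,1]$: whether the highest score exceeds $z$, and the second score if it exceeds $z$. The law of this observation consists of two atoms, of masses $G(z)$ and $J(z)$, and the density $h$ on $(z,\infty)$. On $[0,1]$, the functions $G,J,f,\Phi,\Phi'$ are bounded above and away from zero by absolute constants.

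Fix a smooth $\chi:\mathbb R\to[0,1]$ with support in $(0,1)$ and maximum $1$. For an integer $K\ge4$ and an amplitude $A$, let $\chi_j(z)=A\chi(Kz-j+1)$ for $1\le j\le K$. The price intervals $I_j=\Phi\big((\frac{j-1}K,\frac jK)\big)$ are disjoint.

*Testing.* Suppose there are $K$ alternative instances with two properties.

1. In instance $j$, the best reserve beats every reserve outside $I_j$ by $\Omega(A)$.
2. The Kullback–Leibler divergence of one observation at reserve $r$, from the flat instance to instance $j$, is at most $b+CA^2\mathbb 1\{r\in I_j\}$.

In the flat instance, some $I_j$ is played at most $T/K$ times in expectation. Assume
$$T(b+CA^2/K)\le1/8.\tag{15}$$
By the chain rule and Pinsker's inequality, in instance $j$ that interval is played at most $T/K+T/4\le T/2$ times in expectation. The expected regret is then $\Omega(AT)$.

*Theorem 2.* Take $\alpha=(2/3,1/3)$, $K=\lceil T^{1/(2s+1)}\rceil+3$ and $A=cK^{-s}$, with $c$ small depending on $s$. Let $Q_i=1-e^{-y_i}$ be the survival function of score $i$. Instance $j$ keeps $F$ and replaces $(Q_1,Q_2)$ by $(Q_1e^{\chi_j},Q_2e^{-\chi_j})$.

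On $[0,1]$, the functions $Q_1,Q_2$ are bounded away from $0$, from $1$ and from each other. The first $s$ derivatives of $\chi_j$ are $O_s(c)$. So for small $c$ the new lineup is admissible with $\kappa=4$ and $n=1$.

The second score has survival function $Q_1Q_2$, which is unchanged. The probability $J=Q_1+Q_2-2Q_1Q_2$ increases by an amount between $(Q_1-Q_2)\chi_j$ and $2\chi_j$. Thus the revenue is unchanged outside $I_j$ and rises by $\Omega(A)$ at the peak of $\chi_j$.

In the observation only the two atoms change. They change by $O(A)$, and only when $r\in I_j$. Both properties therefore hold with $b=0$, and (15) holds for small $c$. The regret is $\Omega(AT)=\Omega_s(T^{(s+1)/(2s+1)})$.

*Theorem 3.* Take $\alpha=(1-1/\kappa,1/\kappa)$ and $\kappa_*=\min\{\kappa,T^{2/3}\}$. Let $K=K_0\lceil\sqrt{\kappa_*}\rceil$ and $A=c\kappa_*^{1/4}/\sqrt T$, where $K_0$ is a large constant and $c$ is then chosen small. Since $AK\le2cK_0$, we may assume $|\chi_j'|\le1/4$.

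Instance $j$ keeps the lineup and changes $F$ so that the price $\Phi(z)$ has position $z-\chi_j(z)$. In the coordinate $z$, this replaces $G$ and $H$ by $G(z-\chi_j(z))$ and $H(z-\chi_j(z))$. By (5), on $[0,1]$ we have $h=\Theta(1/\kappa)$ and $|h'|=O(1/\kappa)$.

The expected revenue equals
$$p\,\mathbb P(B^{(1)}\ge p)+\int_p^1\mathbb P(B^{(2)}>x)\,dx.$$
The first term is unchanged outside $I_j$ and rises by $\Omega(A)$ at the peak of $\chi_j$. The second term rises by an amount between $0$ and $O(A/K)$. This gives property 1 for large $K_0$.

The density of the second score changes by a relative amount $O(AK)$ on a set of probability $O(1/(\kappa K))$. The two atoms change by $O(A)$, and only when $r\in I_j$. Bounding the divergence by the chi-squared divergence gives property 2 with $b=O(A^2K/\kappa)$. Condition (15) holds for small $c$, so the regret is $\Omega(AT)=\Omega(\kappa_*^{1/4}\sqrt T)$. $\square$
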